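\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{setting}{Setting}
\newtheorem*{protocol}{Protocol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\WA}{\textnormal{\textsc{weak-adopt}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Zero--One Law for No-Regret Learning\\ by Imitation on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ memoryless agents on a graph who face a common $m$-armed bandit with adversarial rewards. In each round an agent sees one random neighbor, and then keeps its action, copies the neighbor, or explores. Such imitation dynamics were known to have low adversarial regret on the complete graph for $O(\log n)$ rounds. We determine exactly which vertex-transitive networks allow them to learn forever.

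If the diameter is $o(n)$, then for every $m$ a two-parameter rule has long-run regret per round tending to $0$. If the diameter is $\Omega(n)$, then \emph{every} imitation rule has regret per round tending to $1$, the worst possible value, as $m$ grows. Thus the two-dimensional torus can learn and the cycle cannot. Without symmetry, we prove the positive result for all uniformly transient regular graphs and the negative result for all regular graphs of linear growth. On every regular expander, even of constant degree, we obtain the near-optimal regret $O(\sqrt T\log(mT))$ whenever $n\ge m^3T^2$.
\end{abstract}

\section{Introduction}

In a cooperative bandit problem, agents on a communication graph face the same actions and share what they observe. In the standard algorithms for adversarial rewards, agents store and exchange weights for all actions \cite{CGM19,BM19}. A different line of work asks how much a population can learn when each member remembers only its current action and looks at one neighbor per round, as in the GOSSIP model.

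Celis, Krafft and Vishnoi \cite{CKV17} and Lazarsfeld and Alistarh \cite{LA23} showed that imitation can suffice. On the complete graph, the popularity of the actions evolves like a multiplicative weights update (MWU), although no agent stores any weights. Both papers ask what happens on other networks. The argument does not carry over to sparse graphs, because imitation creates clusters. An action gains followers only at the boundary of its clusters, so its growth is no longer determined by the popularities.

We show that this obstacle is fatal on one-dimensional networks, and that among vertex-transitive networks it is fatal nowhere else.

\subsection{Problem Setting}

A \emph{communication graph} $G$ is a connected $d$-regular graph on a set $V$ of $n\ge2$ agents. As in \cite{LA23}, each vertex has a self-loop, which counts once toward $d$. There are $m\ge 2$ actions.

\begin{setting}
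In each round $t=0,1,\dots$:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Each agent $u$ plays an action $x^t_u\in[m]$.
\item An adversary picks $g^t\in[0,1]^m$. Each agent observes the reward of its own action.
\item Each agent independently samples a uniform neighbor and sees that neighbor's action and reward.
\end{enumerate}
\end{setting}

\begin{definition}[Population-level regret \cite{LA23}]
Let $p^t_j$ be the fraction of agents playing $j$ in round $t$. The regret is $R(T):=\max_{j}\sum_{t<T}\E[g^t_j-p^t\cdot g^t]$.
\end{definition}

All our results hold from every initial configuration $x^0$. In the upper bounds the adversary is adaptive: $g^t$ may depend on the whole history, including $x^t$. In the lower bound it is oblivious: the rewards are random but independent of the agents' randomness.

\begin{definition}[Imitation protocol]\label{def:imit}
An imitation protocol is a pair of functions $\beta,\mu:[0,1]^2\to[0,1]$ with $\beta+\mu\le1$. An agent with reward $g$ who sees reward $g'$ copies its neighbor with probability $\beta(g,g')$. It \emph{explores}, that is, picks a uniform action, with probability $\mu(g,g')$. Otherwise it keeps its action.
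\end{definition}

These protocols are memoryless and time-independent. We assume no monotonicity or continuity. The case $\mu\equiv0$ contains all adoption and comparison protocols of \cite{LA23}, and uniform exploration appears in \cite{CKV17}. The best long-run regret per round on $G$ is
\[
R^*(G,m):=\inf_{\text{imitation protocols}}\ \limsup_{T\to\infty}\ \sup_{\text{adversaries},\,x^0}\ \frac{R(T)}{T}\ \le\ 1 .
\]
We study two questions.
\begin{center}
(Q1) \emph{On which large networks does $R^*(G,m)$ vanish?}\\[3pt]
(Q2) \emph{Can imitation attain regret $\widetilde O(\sqrt T)$ for $\mathrm{poly}(n)$ rounds, even on sparse networks?}
\end{center}

\paragraph{Related works with GOSSIP communication}
The regret bounds of \cite{CKV17} concern stationary rewards on the complete graph. Su, Zubeldia and Lynch \cite{SZL19} treat stationary Bernoulli rewards in an asynchronous model. They show that on every large connected regular graph, including the cycle, all agents eventually find the best action with high probability.

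For adversarial rewards, the only guarantee we know of is that of \cite{LA23}. It gives $R(T)=O(\sqrt{T\log m})$ on the complete graph when $T\le(\frac12-\eps)\log_5n$ and $m=o(\log^{1.5}n)$. That paper poses three open problems: larger $m$, other graphs, and longer adversarial horizons.

\subsection{Our Contributions}

\begin{mdframed}
\textbf{Main Results (Informal):}
\begin{itemize}[leftmargin=1em,itemsep=1pt,topsep=2pt]
\item \textbf{Zero--one law} (Theorem~\ref{thm:law}): on vertex-transitive graphs, $R^*(G,m)\to0$ for every $m$ if and only if $\diam(G)=o(n)$. If $\diam(G)=\Omega(n)$, then $R^*(G,m)\to1$ as $m\to\infty$.
\item \textbf{Graphs without symmetry} (Theorems~\ref{thm:transient} and~\ref{thm:lower}): imitation learns on all uniformly transient graphs, and it fails on all graphs of linear growth.
\item \textbf{Near-optimal regret on expanders} (Theorem~\ref{thm:expander}): $R(T)=O(\sqrt T\log(mT))$ whenever $n\ge m^3T^2$.
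\end{itemize}
\end{mdframed}

We make two remarks.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item Whether a network can learn is not decided by its degree or its expansion. The torus $\mathbb Z_L\times\mathbb Z_k$ with $L\ge k$ learns as soon as $k\to\infty$, however slowly, and it fails when $k$ is bounded. The stationary results of \cite{SZL19} show no such threshold.
\item Theorem~\ref{thm:expander} addresses all three open problems of \cite{LA23} for adversarial rewards. Both $T$ and $m$ may be polynomial in $n$, and the graph may have constant degree. The bound is optimal up to its logarithm, since even a centralized learner with full information has regret $\Omega(\sqrt T)$ \cite{CL06}.
\end{itemize}

\paragraph{Summary of techniques}
The analyses in \cite{CKV17,LA23} couple the population to an MWU trajectory, and the coupling error grows exponentially in time. We instead apply a logarithmic potential to local frequencies of the population itself, so errors only add up. They are controlled by coalescing random walks. For the lower bound, we prove a speed limit for the spread of an action on graphs of linear growth. It holds uniformly over all imitation protocols.

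\paragraph{Structure of paper}
Section~\ref{sec:overview} presents the protocol, the framework and the theorems. Section~\ref{sec:discussion} lists open problems. Sections~\ref{sec:framework}--\ref{sec:lower} contain the proofs.

\subsection{Other Related Work}

\paragraph{Voter model perturbations}
Our protocol is a small perturbation of the voter model, and we use the classical duality with coalescing walks \cite{Lig85}. It is known that such perturbations stay close to a local voter equilibrium. This yields reaction--diffusion or replicator limits on $\mathbb Z^D$ and on tori for $D\ge3$ \cite{CDP13,CD16}, on $\mathbb Z^2$ \cite{DZ07}, and on more general finite graphs \cite{Che20}. We borrow this idea. Those limit theorems concern fixed update rates, whereas we need bounds that hold uniformly over adaptive rewards and over all horizons. For the biased voter model with a fixed bias, see \cite{BGKM16} on consensus times and \cite{SSY19} on one-dimensional interfaces.

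\paragraph{Online learning and hydrodynamic limits}
Exploration plays the role of the sharing step of Herbster and Warmuth \cite{HW98}. Our comparison of frequencies at two spatial scales is a two-block estimate in the spirit of \cite{GPV88}. Recent gossip algorithms for adversarial bandits \cite{QZC26} run a full learning algorithm at each agent and are not memoryless.

\section{Technical Overview}\label{sec:overview}

\paragraph{Notation and other preliminaries}
Let $P$ be the transition matrix of simple random walk on $G$, and let $W:=(I+P)/2$. Both are symmetric, and the spectrum of $W$ lies in $[0,1]$. Let $W^\infty$ be the matrix with all entries $1/n$. Put $\rho_t:=\max_{u,v}W^t(u,v)$. This is non-increasing in $t$, and the maximum is attained on the diagonal. The ball of radius $r$ around $u$ is $B(u,r)$.

For a function $F$ on $V$, write $\av F:=\frac1n\sum_uF(u)$. For $F:V\to\mathbb R^m$, put $\|F\|_1:=\av{|F|_1}$ and $\|F\|_2^2:=\av{|F|_2^2}$, so that $\|F\|_1\le\sqrt m\|F\|_2$. We often apply to $W$ the inequality
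\begin{equation}\label{eq:spec}
x^a(1-x^b)\le b/a\qquad(x\in[0,1],\ a,b\ge1).
\end{equation}
The letter $C$ denotes a constant that may change between lines. It is absolute unless we say otherwise.

\subsection{The Weak Adoption Protocol}

\begin{protocol}[$\WA(\eta,\mu)$, for $0<\mu\le\eta\le1/8$]
With probability $\mu$, explore. Otherwise, copy the sampled neighbor with probability $\frac12+\eta g'$, where $g'$ is the neighbor's reward.
\end{protocol}

Most copying thus ignores the rewards. Its purpose is to rearrange the clusters much faster than the rewards can distort them.

\paragraph{Evolution in conditional expectation}
Let $y^t(u):=e_{x^t_u}\in\mathbb R^m$, so that $p^t=\av{y^t}$. Let $h^t(u):=\sum_vP(u,v)\,g^t_{x^t_v}\,(y^t(v)-y^t(u))$. Then
\begin{equation}\label{eq:step}
y^{t+1}=Wy^t+b^t+\chi^t,\qquad b^t:=(1-\mu)\eta h^t+\mu(\mathbf 1/m-Wy^t),
\end{equation}
where the vectors $\chi^t(u)$ are independent and centered given the past and $g^t$. Let $D^t(u):=\sum_vP(u,v)\mathbf 1\{x^t_u\ne x^t_v\}$ be the local disagreement. Agent $u$ changes its action with probability at most $D^t(u)+\mu$. Writing $\E_t$ for expectation given the past and $g^t$, we have pointwise
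\begin{equation}\label{eq:bounds}
|b^t|_1\le2\eta D^t+2\mu,\qquad |b^t_j|\le3\eta Wy^t_j+\mu/m,\qquad \E_t|\chi^t|_2^2\le2(D^t+\mu).
\end{equation}

Fix a comparator action $j$. For probability vectors $z,z'$ define
\[
\varphi(z,z'):=z'_je_j-z_jz',\qquad H^t(u):=\sum_vP(u,v)\,\varphi(y^t(u),y^t(v)).
\]
Then $h^t_j=H^t\cdot g^t$. The map $\varphi$ is affine and $1$-Lipschitz for $|\cdot|_1$ in each argument. It satisfies $\varphi(e_i,e_i)=0$ and $|\varphi(z,z')|_1\le\min\{1,z_j+z'_j\}$. Finally,
\[
\varphi(z,z)\cdot g=z_j(g_j-z\cdot g)
\]
is the MWU drift that \cite{LA23} found on the complete graph.

\subsection{Analysis Framework for Bounding $R(T)$}

The first step shows that regret is small when local averages of $H^t$ are close to a multiple $\bar c$ of the MWU drift.

\begin{proposition}[Regret decomposition]\label{prop:potential}
Let $A=W^k$ with $1\le k\le\infty$, and let $\bar c:V\to[c_0,c_1]\subset(0,1]$. Suppose that $\gamma:=\mu/(m\eta c_1)\le1/2$. Put
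\[
z^t:=AWy^t,\qquad \Delta_t:=\Big\langle\frac{|AH^t-\bar c\,\varphi(z^t,z^t)|_1}{\gamma+z^t_j}\Big\rangle .
\]
Then $\sum_{t<T}\E[g^t_j-p^t\cdot g^t]$ is at most
\[
\frac C{c_0}\bigg[\frac{\log(1/\gamma)}\eta+\sum_{t<T}\Big(\eta+\frac\mu\eta+\frac{\rho_k(\E\av{D^t}+\mu)}{\eta\gamma^2}+\E\Delta_t\Big)\bigg]+CT\log(1/\gamma)\frac{\|(W-I)(1/\bar c)\|_1}{\eta}.
\]
\end{proposition}

The second step identifies the multiple. Under $\Pr_u$, let $X,Y$ be independent $W$-walks with $X_0=u$ and $Y_0\sim P(u,\cdot)$. Let $\tau\ge0$ be their first meeting time. For $s\ge1$ define the \emph{escape probabilities}
\[
Q_s(u):=\Pr\nolimits_u(\tau>s),\qquad q_s:=\av{Q_s}.
\]

\begin{lemma}[Local equilibrium]\label{lem:local}
Let $s\eta\le1$, $t\ge2s$ and $t':=t-2s$. Let $\E'$ denote expectation given the history up to $x^{t'}$. Put $\zeta:=W^sy^{t'}$ and
\[
\bar H(u):=\E_u\big[\varphi(\zeta(X_s),\zeta(Y_s))\,\mathbf 1\{\tau>s\}\big],
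\]
where only the walks are averaged. Then, against every adaptive adversary,
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\E'\av{D^t}\le q_s+Cs\eta$;
\item $\E'\|W^k(H^t-\bar H)\|_1\le Cs(\eta p^{t'}_j+\mu/m)+C\sqrt{ms\rho_k}+(q_s-q_{2s})$ for $1\le k\le\infty$.
\end{enumerate}
\end{lemma}

In words, two neighbors have either inherited their actions from the same agent, or they hold nearly independent samples from the local frequencies. The last error term is small compared with $q_s$ only if walks that avoid each other for $s$ steps usually do so for $2s$ steps. This holds on $\mathbb Z^2$, where $q_s\asymp1/\log s$. It fails on $\mathbb Z$, where $q_s\asymp s^{-1/2}$.

\subsection{Main Result: Which Networks Can Learn}

\begin{theorem}[Zero--one law]\label{thm:law}
Let $G_1,G_2,\dots$ be vertex-transitive communication graphs, where $G_i$ has $n_i$ vertices.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
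\item If $\diam(G_i)/n_i\to0$, then $R^*(G_i,m)\to0$ for every $m$, and $\WA$ achieves this.
\item If $\inf_i\diam(G_i)/n_i>0$, then $\inf_iR^*(G_i,m)\to1$ as $m\to\infty$.
\end{enumerate}
In particular, $R^*(G_i,m)\to0$ for every $m$ if and only if $\diam(G_i)=o(n_i)$.
\end{theorem}

The next two theorems need no symmetry. Call a sequence of communication graphs \emph{uniformly transient} if $\sum_t\limsup_i\rho_t(G_i)<\infty$. Examples include growing expanders and growing tori of dimension at least three. So is every sequence with $d\to\infty$, since $\rho_t\le2^{-t}+1/d$.

\begin{theorem}\label{thm:transient}
Let $(G_i)$ be uniformly transient. For all $m$ and $\eps>0$ there is $T_0$ such that, for all large $i$, some instance of $\WA$ on $G_i$ has $R(T)\le\eps T+T_0$ for every $T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $\kappa\ge1$ and $\delta\in(0,1/2)$ there is $m_0$ with the following property. Suppose that $m\ge m_0$ and that $|B(u,r)|\le\kappa r$ for all $u$ and all $r\ge1$. Then for every imitation protocol and every $x^0$, some oblivious adversary with rewards in $\{0,1\}$ forces $\liminf_TR(T)/T\ge1-2\delta$.
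\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}}
The adversary alternates between two phases. In a short phase, every action except action 1 is rewarded. Almost any exploration then seeds a growing cluster, and these clusters erase action 1 from long stretches of the graph. In a long phase, only action 1 is rewarded. Useful seeds are now about $m$ times rarer, and clusters grow only linearly, so action 1 stays rare throughout. The difficulty is that the protocol chooses the rates of drift, diffusion and exploration. All estimates must therefore be uniform in these rates.

\subsection{Near-Optimal Regret on Expanders}

\begin{theorem}\label{thm:expander}
Let $\lambda$ be the spectral gap of $W$, and suppose $n\ge m^3T^2$. Then $\WA$ with $\eta=1/(8\sqrt T)$ and $\mu=\eta^2$ has
\[
R(T)\le C\lambda^{-2}\sqrt T\,\log(mT).
\]
\end{theorem}

These parameters do not depend on the graph. The bound holds from every configuration, so it can be applied to consecutive blocks of $\lfloor\sqrt{n/m^3}\rfloor$ rounds. For constant $\lambda$ and $n\ge m^3$, this gives regret $\widetilde O(\sqrt T+T(m^3/n)^{1/4})$ for every horizon $T$.

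\section{Discussion and Open Problems}\label{sec:discussion}

Our results settle (Q1) for vertex-transitive graphs and answer (Q2) affirmatively. Three questions remain.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item The lower bound needs many actions, and it covers the protocols of Definition~\ref{def:imit}. We do not treat $m=2$, or memoryless rules whose probabilities also depend on the identities of the two actions.
\item Graphs without symmetry can lie between Theorems~\ref{thm:transient} and~\ref{thm:lower}. Recurrent fractal graphs are a natural test case.
\item Theorem~\ref{thm:law}(a) gives no explicit rate, and we have not optimized the condition $n\ge m^3T^2$. What is the order of $R^*$ on the two-dimensional torus?
\end{itemize}

\section{Details on the Analysis Framework}\label{sec:framework}

\subsection{Proof of Proposition~\ref{prop:potential}}

Let $w:=1/\bar c$ and $\Phi_t:=\av{w\log(\gamma+Ay^t_j)}$. Since $\gamma\le1/2$, each logarithm has absolute value at most $\log(1/\gamma)$. Fix $t$, drop it from the notation, and put $Z:=\gamma+z_j$. Concavity of the logarithm and symmetry of $W$ give
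\begin{equation}\label{eq:jensen}
\av{w\log Z}\ge\av{(Ww)\log(\gamma+Ay_j)}\ge\Phi_t-\log(1/\gamma)\|Ww-w\|_1 .
\end{equation}

By \eqref{eq:step}, $Z':=\gamma+Ay^{t+1}_j$ equals $Z+Ab_j+A\chi_j$. Both $Z'$ and its conditional mean $\bar Z=Z+Ab_j$ are at least $\gamma$. Apply $\log x\ge(x-1)-(x-1)^2/x$ with $x=Z'/\bar Z$. By independence and \eqref{eq:bounds},
\[
\E_t\log Z'\ge\log\bar Z-\gamma^{-2}\E_t(A\chi_j)^2\ge\log\bar Z-2\gamma^{-2}\rho_k(AD+\mu).
\]
Since $\mu/m\le\eta\gamma$, \eqref{eq:bounds} gives $|Ab_j|\le3\eta Z$. Hence $\log\bar Z\ge\log Z+Ab_j/Z-9\eta^2$.

Put $\eta':=(1-\mu)\eta$ and $\psi:=g_j-z\cdot g\in[-1,1]$. Then $\mu/m=\gamma\eta c_1\ge\eta'\bar c\gamma\psi$, so
\[
Ab_j=\eta'\,AH\cdot g+\frac\mu m-\mu z_j\ \ge\ \eta'\bar c\,Z\psi-\mu Z-\eta\,|AH-\bar c\,\varphi(z,z)|_1 .
\]
Combine these three estimates, multiply by $w\le1/c_0$, and average over $V$. Since $\av\psi=g_j-p\cdot g$, we get
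\[
\E_t\Phi_{t+1}\ge\av{w\log Z}+\eta'(g_j-p\cdot g)-\frac1{c_0}\Big(9\eta^2+\mu+\frac{2\rho_k(\av D+\mu)}{\gamma^2}+\eta\Delta_t\Big).
\]
Now insert \eqref{eq:jensen}, sum over $t$, and use $|\Phi_t|\le\log(1/\gamma)/c_0$ and $\eta'\ge\eta/2$. \qed

\subsection{Lineages and Escape Probabilities}

We realize $\WA$ as follows. In each round, agent $u$ samples its neighbor $v$ and draws an \emph{arrow}, which points to $u$ or to $v$ with equal probability. Independently, it receives an exploration \emph{mark} with probability $\mu$ and a selection \emph{mark} with probability $2\eta$. With an exploration mark, it explores. With only a selection mark, it copies $v$ with probability $g_{x_v}$. In all remaining cases it takes the action at the head of its arrow.

Following arrows backward in time defines \emph{lineages}. These are $W$-walks that move independently until they meet, and then merge. They are independent of the marks.

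\begin{lemma}\label{lem:escape}
For all $s,N\ge1$:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $q_s-q_{2s}\le s\rho_s$;
\item $\sum_{t=0}^N\rho_tW^tQ_s\ge1-(s+1)\rho_N$ at every vertex;
\item if $G$ is vertex-transitive, then $q_s\sum_{t=0}^s\rho_{2t}\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two independent walks coincide at time $t$ with probability at most $\rho_t$. This gives (i).

Now start both walks at $v$, and let $e(v)$ be the probability that they differ at all times $1,\dots,s+1$. Let $\pi(u,u')$ be the probability that the lineages of $u$ and $u'$ are distinct after $s$ steps, so that $e(v)=\E\,\pi(X_1,Y_1)$. The function $\pi$ satisfies the triangle inequality, and $\E\,\pi(v,X_1)=Q_s(v)/2$. Hence $e\le Q_s$. With probability $1/2$, one walk takes an $I$-step and the other takes a $P$-step. Hence $e\ge Q_s/2$.

For (ii), start both walks at $u$ and consider their last meeting in $[0,N+s+1]$. It occurs after time $N$ with probability at most $(s+1)\rho_N$. It occurs at time $t\le N$ and at vertex $v$ with probability at most $W^t(u,v)^2e(v)\le\rho_tW^t(u,v)Q_s(v)$. The probabilities of all these events sum to one.

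For (iii), again start both walks at one vertex. The events ``the walks meet at time $t$ and not in the next $s+1$ steps'' are disjoint for $0\le t\le s$. Each has probability at least $\rho_{2t}q_s/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

Let $\tilde y$ be the process that starts from $y^{t'}$, uses the same arrows, and ignores all marks. Let $\tilde H$ be defined from $\tilde y^t$ as $H^t$ is from $y^t$. The adversary has no influence on $\tilde y$ after time $t'$.

Draw $u$ uniformly and $v\sim P(u,\cdot)$. Let $M$ be the event that a mark lies on the lineage of $u$ or of $v$ between times $t'$ and $t$. Given the arrows, $M$ has probability at most $Cs\eta$. Off $M$, the configurations $y^t$ and $\tilde y^t$ agree at $u$ and $v$. Also, $\tilde y^t(u)=\tilde y^t(v)$ if the two lineages have merged. This proves (i). We prove (ii) in three steps.

\emph{Removing the marks.} Put $\vartheta:=\eta p^{t'}_j+\mu/m$. By \eqref{eq:bounds}, $\E_ip^{i+1}_j\le(1+3\eta)p^i_j+\mu/m$. Since $s\eta\le1$, it follows that
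\begin{equation}\label{eq:rare}
\eta\,\E'p^i_j+\mu/m\le C\vartheta\qquad(t'\le i\le t).
\end{equation}
Consider a uniform agent in round $i$. Its new value of $y_j$ differs from the old value at the head of its arrow with probability at most $4\eta p^i_j+\mu p^i_j+\mu/m$. The head of its arrow is also uniform. So $\E'\|y^i_j-\tilde y^i_j\|_1$ grows by at most $C\vartheta$ per round, and it is at most $Cs\vartheta$ at time $t$.

At time $t$, the bound $|\varphi(z,z')|_1\le z_j+z'_j$ gives
\[
|\varphi(y(u),y(v))-\varphi(\tilde y(u),\tilde y(v))|_1\le2\cdot\mathbf 1_M\big(\tilde y_j(u)+\tilde y_j(v)\big)+|y_j-\tilde y_j|(u)+|y_j-\tilde y_j|(v).
\]
The arrows determine $\tilde y$, and $\E'\av{\tilde y^t_j}=p^{t'}_j$. Therefore $\E'\|H^t-\tilde H\|_1\le Cs\vartheta$. Applying $W^k$ does not increase this norm.

\emph{The mean of $\tilde H$.} Merged lineages contribute zero, so
\[
\E'\tilde H(u)=\E_u\big[\varphi(y^{t'}(X_{2s}),y^{t'}(Y_{2s}))\,\mathbf 1\{\tau>2s\}\big].
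\]
Replacing $\{\tau>2s\}$ by $\{\tau>s\}$ changes this by at most $Q_s(u)-Q_{2s}(u)$. The resulting expression equals $\bar H(u)$, by the Markov property at time $s$ and because $\varphi$ is affine in each argument.

\emph{Concentration.} Fix $o\in V$. Then $W^k\tilde H(o)$ is the average of $\varphi(\tilde y^t(u),\tilde y^t(v))$ over pairs $(u,v)$ with weights $W^k(o,u)P(u,v)$. Draw two pairs independently with these weights, and run their lineages in two independent arrow fields. Form a third field that equals the first along the first pair's lineages and equals the second elsewhere. This field has the correct law. It reproduces all four lineages unless a lineage of one pair meets a lineage of the other.

The matrices $W^{k+i}$ and $W^kPW^i$ have entries at most $\rho_k$. So such a meeting has probability at most $4(2s+1)\rho_k$. Since $|\varphi|_2\le1$, we obtain
\[
\E'\big|W^k\tilde H(o)-\E'W^k\tilde H(o)\big|_2^2\le8(2s+1)\rho_k .
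\]
Passing to $|\cdot|_1$ costs a factor $\sqrt m$. Adding the three errors proves (ii). \qed

\section{Proofs of the Regret Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:expander}}

Let $s:=\lceil2\lambda^{-1}\log(mT)\rceil$. We may assume $s\le\sqrt T$, since otherwise $R(T)\le T$ suffices. We have $\rho_t\le1/n+(1-\lambda)^t$ and $(1-\lambda)^s\le(mT)^{-2}$. Hence $(s+1)\rho_s\le3/4$ and $\sum_{t\le s}\rho_t\le2/\lambda$. Averaging Lemma~\ref{lem:escape}(ii) with $N=s$ gives $q_s\ge\lambda/8$.

Apply Proposition~\ref{prop:potential} with $k=\infty$, $\bar c\equiv c_0=q_s$ and $c_1=1$. Then $z^t=p^t$ and $\gamma=\eta/m$, so $\mu/m=\eta\gamma=1/(64mT)$. Let
\[
U_t:=|\av{H^t}-q_s\varphi(p^t,p^t)|_1\le4p^t_j .
\]
In particular $\Delta_t\le4$. For $t\ge2s$, write $p:=p^t$ and $p':=p^{t-2s}$. The bound $U_t\le4p_j$ also lets us move the denominator back in time:
\begin{equation}\label{eq:denominator}
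\Delta_t=\frac{U_t}{\gamma+p_j}\le\frac{U_t+4|p_j-p'_j|}{\gamma+p'_j}.
\end{equation}
The Lipschitz property of $\varphi$ and the identity $\varphi(p,p)=p_j(e_j-p)$ give
\[
U_t\le|\av{H^t-\bar H}|_1+2\|\zeta-p'\|_1+2|p_j-p'_j|+p'_j\,|p-p'|_1 .
\]
Lemma~\ref{lem:local}(ii) bounds the first term, and $\|\zeta-p'\|_1\le\sqrt m(1-\lambda)^s$. By \eqref{eq:step}, \eqref{eq:bounds} and \eqref{eq:rare},
\[
\E'|p_j-p'_j|\le Cs\eta(\gamma+p'_j)+C\sqrt{s/n},\qquad \E'|p-p'|_1\le Cs\eta+C\sqrt{ms/n}.
\]
Each of $\sqrt{ms/n}$, $\sqrt m(1-\lambda)^s$ and $q_s-q_{2s}\le s\rho_s$ is at most $Cs/(mT)\le Cs\eta\gamma$. So the last numerator in \eqref{eq:denominator} has conditional mean at most $Cs\eta(\gamma+p'_j)$, and $\E\Delta_t\le Cs\eta$.

Finally, $\rho_\infty/(\eta\gamma^2)=m^2/(n\eta^3)\le C\eta$. Proposition~\ref{prop:potential} yields
\[
R(T)\le\frac C\lambda\Big(\frac{\log(m/\eta)}\eta+s+Ts\eta\Big)\le C\lambda^{-2}\sqrt T\log(mT).\tag*{\qed}
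\]

\subsection{A Local Criterion for Learning}

On a graph that mixes slowly, we use three time scales $s\le k\le r$. Local equilibrium is reached at scale $s$, and the potential averages at scale $k$. Scale $r$ serves to compare the two.

\begin{proposition}\label{prop:criterion}
For all $m$, $\eps\in(0,1)$ and $K\ge1$ there is $\delta\in(0,1/8]$ with the following property. Let $s\le k\le r$ be positive integers, and let $\eta>0$. Let $c_1=1$, or let $G$ be vertex-transitive and $c_1=q_s$. Let $\bar c:V\to[c_0,c_1]$ with $0<c_1\le Kc_0$. Suppose that each of
\begin{gather}
\frac{s\eta}{c_1},\quad\frac{\sqrt{s\rho_k}}{c_1},\quad\frac{\sqrt{s/r}}{c_1},\quad\frac kr,\quad r\eta c_1,\quad c_1\sum_{t=s}^{2r}\rho_t,\quad\frac{\rho_k}\eta,\label{eq:list1}\\
\frac{q_s-q_{2s}}{c_1},\quad\frac{\|W^kQ_s-\bar c\|_1}{c_1},\quad\frac{\|(W-I)(1/\bar c)\|_1}\eta\label{eq:list2}
\end{gather}
is at most $\delta$. Then $\WA(\eta,\eps\eta c_0)$ has $R(T)\le C\eps T+T_0$ for all $T$. Here $T_0$ depends only on $m,\eps,K,c_0,\eta$ and $r$.
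\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:potential}, where now $\eps/(mK)\le\gamma\le1/2$. The initial term and the first $r+2s$ rounds are absorbed into $T_0$. Fix $t\ge r+2s$. By Lemma~\ref{lem:local}(i), $\E\av{D^i}+\mu\le Cc_1$ for all $i\ge t-r$.

We compare both $z=z^t$ and $\zeta$ with $\omega:=W^ry^{t-r}$. Unrolling \eqref{eq:step} gives
\begin{align*}
z&=W^{r+k+1}y^{t-r}+\sum_{i<r}W^{k+1+i}(b+\chi)^{t-1-i},\\
\zeta&=W^{r-s}y^{t-r}+\sum_{i<r-2s}W^{s+i}(b+\chi)^{t-2s-1-i}.
\end{align*}
By \eqref{eq:spec}, each leading term is within $Ck/r$ of $\omega$ in $\|\cdot\|_2$. By \eqref{eq:bounds}, each sum of $b$-terms has expected $\|\cdot\|_1$-norm at most $Cr\eta c_1$. The $\chi$-terms are orthogonal across agents and rounds, so each of their sums has expected squared $\|\cdot\|_2$-norm at most $Cc_1\sum_{i=s}^{2r}\rho_i$. Therefore
\begin{equation}\label{eq:twoblock}
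\E\|z-\omega\|_1+\E\|\zeta-\omega\|_1\le C\sqrt{m\delta}.
\end{equation}

Draw $o$ uniformly, then $u\sim A(o,\cdot)$, and then $(X,Y)$ under $\Pr_u$. By the Lipschitz property, $\|A\bar H-(AQ_s)\varphi(z,z)\|_1$ is at most the mean of
\[
\big(|\zeta(X_s)-z(o)|_1+|\zeta(Y_s)-z(o)|_1\big)\mathbf 1\{\tau>s\}.
\]
For $v\in\{X_s,Y_s\}$, we split
\[
|\zeta(v)-z(o)|_1\le|\zeta(v)-\omega(v)|_1+|\omega(v)-\omega(u)|_1+|\omega(u)-\omega(o)|_1+|\omega(o)-z(o)|_1 .
\]
Restricted to $\{\tau>s\}$, the laws of $v$ and of $o$ give each vertex mass at most $c_1/n$. This is clear if $c_1=1$, and it follows from symmetry if $c_1=q_s$. By \eqref{eq:twoblock}, the first and last terms contribute at most $Cc_1\sqrt{m\delta}$ in expectation.

The mean of $|\omega(u)-\omega(o)|_2^2$ is $2\av{\omega\cdot(I-W^k)\omega}$, which is at most $k/r$ by \eqref{eq:spec}. Since $Q_s\le c_1$, the third term contributes at most $c_1\sqrt{m\delta}$. In the same way, the second term contributes at most $C\sqrt{ms/r}\le Cc_1\sqrt{m\delta}$. For $v=Y_s$, this uses $I-PW^s\preceq2(I-W^{s+1})$.

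Together with Lemma~\ref{lem:local}(ii) and the hypotheses, we get $\E\Delta_t\le Cc_1\sqrt{m\delta}/\gamma$. So round $t$ contributes at most $C\eps+CK\sqrt{m\delta}/\gamma^2$ to the bound of Proposition~\ref{prop:potential}. Choose $\delta$ so that $K\sqrt{m\delta}\,(mK/\eps)^2\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transient}}

Without symmetry, $Q_s$ varies over the graph, so different regions learn at different speeds. We will find a scale at which its local averages are stable.

Let $\bar\rho_t:=\limsup_i\rho_t(G_i)$ and $\Lambda:=\sum_t\bar\rho_t$. Monotonicity gives $t\bar\rho_t\to0$. Put $c_1=1$ and $c_0=1/(4\Lambda)$, and take $\delta$ from Proposition~\ref{prop:criterion} with $K=4\Lambda$. Fix $s$ with $(s+1)\bar\rho_s<\delta$ and $\sum_{t\ge s}\bar\rho_t<\delta$. For $k\ge s$, set
\[
r:=\lceil k/\delta\rceil,\qquad\eta:=\delta/r,\qquad\bar c:=\frac{\sum_{t=0}^s\rho_t\,W^{k^3+t}Q_s}{\sum_{t=0}^s\rho_t}.
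\]
By Lemma~\ref{lem:escape}(ii), $c_0\le\bar c\le1$ for large $i$. By \eqref{eq:spec},
\[
\|\bar c-W^{k^3}Q_s\|_2\le s/k^3,\qquad\|(W-I)(1/\bar c)\|_1\le c_0^{-2}\sqrt{2\av{\bar c\,(I-W)\bar c}}\le c_0^{-2}k^{-3/2}.
\]
Also $q_s-q_{2s}\le s\rho_s$. So there is $k_1\ge2$ such that, for each fixed $k\ge k_1$ and all large $i$, every quantity in \eqref{eq:list1} and \eqref{eq:list2} is at most $\delta$, provided that
\begin{equation}\label{eq:stable}
\|W^kQ_s-W^{k^3}Q_s\|_2\le\delta/2 .
\end{equation}
Let $k_{l+1}:=k_l^3$. For $x\in[0,1]$ we have $\sum_l(x^{k_l}-x^{k_{l+1}})^2\le1$. Hence $\sum_l\|W^{k_l}Q_s-W^{k_{l+1}}Q_s\|_2^2\le1$. On each $G_i$, one of the first $\lceil4/\delta^2\rceil$ values $k_l$ therefore satisfies \eqref{eq:stable}.

Only finitely many values of $k$ are involved. So Proposition~\ref{prop:criterion} applies for all large $i$, with a common $T_0$. Rescaling $\eps$ completes the proof. \qed

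\subsection{Proof of Theorem~\ref{thm:law}(a)}

We use two published facts about connected, locally finite, vertex-transitive graphs. Write $v(r)$ for the size of a ball of radius $r$.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item There is an absolute constant $C_*$ such that, if $v(r)\le r^2/C_*$ for some $r\ge C_*$, then $v(r')\le C_*(r'/r)v(r)$ for all $r'\ge r$ \cite[Corollary 1.5]{TT21}.
\item If the graph is infinite and $v(r)=\Omega(r^2)$, then lazy random walk has return probabilities $O(1/t)$. This goes back to Varopoulos; see \cite[Corollary 6.6]{LO18}.
\end{enumerate}

It suffices to show that every subsequence has a further subsequence along which the claim holds. If the degrees are unbounded, Theorem~\ref{thm:transient} applies along a subsequence. Otherwise we may assume that $G_i$ converges locally to an infinite vertex-transitive graph $G_\infty$. Each $\rho_t$ and $q_s$ depends only on a ball of bounded radius, so for large $i$ it equals its value on $G_\infty$. We use these limiting values below, and constants may depend on $G_\infty$.

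Suppose that $G_\infty$ had $v(r)\le r^2/C_*$ for some $r\ge C_*$. Then so would $G_i$ for large $i$, and (F1) would give $n_i\le r\max\{r,\diam(G_i)\}$. This contradicts $\diam(G_i)=o(n_i)$. So (F2) applies, and $\rho_t\le C/t$. If $\sum_t\rho_t<\infty$, Theorem~\ref{thm:transient} finishes the proof.

Suppose then that $\sum_t\rho_t=\infty$. Lemma~\ref{lem:escape}(iii) gives $q_s\to0$. Lemma~\ref{lem:escape}(ii), with $N$ a large multiple of $s$, gives $q_s\ge1/(C\log s)$. So $q_{2^l}$ does not decay geometrically in $l$, and $(q_s-q_{2s})/q_s\to0$ along some sequence $s\to\infty$. For such $s$, write $q:=q_s$ and choose
\[
\bar c\equiv c_0=c_1=q,\qquad k:=\lceil sq^{-3}\rceil,\qquad r:=\lceil kq^{-1/3}\rceil,\qquad\eta:=q^{-1/3}/k .
\]
Up to constants, the seven quantities in \eqref{eq:list1} are at most
\[
q^{5/3},\quad q^{1/2},\quad q^{2/3},\quad q^{1/3},\quad q^{1/3},\quad q\log(1/q),\quad q^{1/3}.
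\]
The first quantity in \eqref{eq:list2} tends to zero, and the other two vanish by symmetry. Given $m$ and $\eps$, fix $s$ large enough in our sequence. Then Proposition~\ref{prop:criterion} with $K=1$ applies to $G_i$ for all large $i$. \qed

\section{Details on the Regret Lower Bound}\label{sec:lower}

Fix $G$ and a protocol as in Theorem~\ref{thm:lower}. In this section, $C$ depends only on $\kappa$ and $\delta$. Note that $d\le\kappa$, and that for $r\ge1$,
\begin{equation}\label{eq:volume}
\min\{r,n\}\le|B(u,r)|\le\kappa\min\{r,n\}.
\end{equation}
We identify sets with their indicators. For a set $\xi$, put $\partial\xi:=(1-\xi)\,P\xi$ and $|\partial\xi|:=\sum_u\partial\xi(u)$. Then $|\partial\xi|=|\partial(V\setminus\xi)|\le|\xi|$.

Let $o$ be an independent uniform vertex. A ball that meets both $\xi$ and its complement contains a vertex $u$ with $\partial\xi(u)\ge1/d$. Each vertex lies in at most $\kappa r$ balls of radius $r\ge1$. Hence
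\begin{equation}\label{eq:window}
\Pr\nolimits_o\big(B(o,r)\text{ meets both }\xi\text{ and }V\setminus\xi\big)\le Cr\av{\partial\xi}.
\end{equation}

\subsection{Comparison with a Growth Process}

Write $\beta_{ab}:=\beta(a,b)$ and $\mu_{ab}:=\mu(a,b)$, and define
\[
\beta^+:=\beta_{01}+\frac{\mu_{01}}m,\qquad\beta^-:=\beta_{10}+\Big(1-\frac1m\Big)\mu_{10},\qquad\theta:=\beta^+-\beta^-,\qquad\nu:=\max\{\mu_{00},\mu_{11}\}.
\]
The adversary uses three kinds of rounds. An \emph{up} round has $g=e_1$, and a \emph{down} round has $g=\mathbf 1-e_1$. A \emph{neutral} round has $g=\mathbf 0$ or $g=\mathbf 1$, whichever makes agents explore with probability $\nu$. In an \emph{up phase}, each round is independently neutral with probability $\delta$ and is an up round otherwise. A \emph{down phase} is defined in the same way.

Let $S_t$ be the set of agents playing action 1. By symmetry of $P$,
\begin{equation}\label{eq:means}
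\E_tp^{t+1}_1=(1-\nu)p^t_1+\frac\nu m\quad\text{(neutral)},\qquad\E_tp^{t+1}_1\le p^t_1+\theta\av{\partial S_t}+\frac\nu m\quad\text{(up)}.
\end{equation}

Assume $\theta>0$ until Section~\ref{sec:finish}. In each round, we give each agent $u$, with sampled neighbor $v$, a random set of \emph{parents}. In an up or down round, this set is $\{u,v\}$ with probability $\theta$, it is $\{v\}$ with probability $\beta^-$, and it is $\{u\}$ otherwise. In a neutral round, it is $\{v\}$ with probability $\beta^0$ and $\{u\}$ otherwise. Here $\beta^0$ is the probability of copying in a neutral round given that the agent does not explore, and $\beta^0:=0$ if $\nu=1$.

Independently of its parents, each agent is \emph{faulty} in each round with probability $\nu/m$. We can couple these choices with the protocol so that the following hold.
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item In an up or neutral round, a non-faulty agent with no parent in $S_t$ is not in $S_{t+1}$.
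\item In a down or neutral round, a non-faulty agent with a parent outside $S_t$ is not in $S_{t+1}$.
\item In a neutral round, each agent is a \emph{seed} with probability $\nu/2$, independently of the parents and of other agents. Seeds are not in $S_{t+1}$.
\end{enumerate}
To see this for up and down rounds, consider the four reward pairs $(0,0),(0,1),(1,0),(1,1)$ of $(u,v)$. The probabilities that some parent has reward 1 are $0,\beta^+,1-\beta^-,1$. Compare these with the probabilities that $u$ next plays a currently rewarded action. In an up round, the latter are at most $\nu/m,\beta^+,1-\beta^-,1$. In a down round, they are at least $0,\beta^+,1-\beta^-,1-\nu/m$. In a neutral round, the faults are the explorations that draw action 1, and the seeds are chosen among the other explorations.

The \emph{growth process} is $\xi_{t+1}:=\{u:\text{some parent of }u\text{ lies in }\xi_t\}$. It has the same law in up and down phases, and it preserves unions of initial sets. Let $\xi^a_t$ be the process started from $\{a\}$. Then $u\in\xi^a_t$ exactly when $a$ is an ancestor of $u$ from $t$ rounds earlier. Define a length scale $\ell$ and a time scale $t_0$ by
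\[
\sigma:=\beta^++\beta^0,\qquad\ell:=\sigma/\theta\ge1,\qquad t_0:=\ell/\theta\ge1 .
\]
Let $(\hat\beta,\hat\theta)$ equal $(\beta^0,0)$ in a neutral round and $(\beta^-,\theta)$ otherwise. Given the kind of round, one step $\xi\to\xi'$ has independent coordinates, and
\begin{equation}\label{eq:moments}
\E\xi'=\xi+\hat\beta(P-I)\xi+\hat\theta\,\partial\xi,\qquad\operatorname{Var}\xi'(u)\ge\frac{\hat\beta+\hat\theta}d\,\partial\xi(u),\qquad\operatorname{Var}|\xi'|\le2\sigma|\partial\xi|.
\end{equation}
The middle inequality uses the self-loop at $u$. Within a phase, $\E\hat\theta\ge\theta/2$ and $\E(\hat\beta+\hat\theta)\ge\delta\sigma$.

\subsection{A Speed Limit}

\begin{lemma}\label{lem:speed}
For all $a\in V$ and $t,r\ge0$:
\[
\text{(i)}\ \ \E|\xi^a_t\setminus B(a,r)|\le2\exp\Big(\frac{Ct}{t_0}-\frac r\ell\Big);\qquad\text{(ii)}\ \ \E|\xi^a_t|\le C\Big(1+\frac{\min\{\theta t,n\}}\ell\Big).
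\]
\end{lemma}

\begin{proof}
Write $\xi_t:=\xi^a_t$ and $w(u):=e^{\dist(a,u)/\ell}$. Put $M_t:=\E\sum_uw(u)\xi_t(u)$ and $I_t:=\E\sum_uw(u)\partial\xi_t(u)$. For (i) it suffices to show $M_t\le2e^{Ct/t_0}$. By symmetry of $P$,
\[
\sum_uw(u)\,(P-I)\xi(u)=\sum_{u\notin\xi,\,v\in\xi}P(u,v)(w(u)-w(v))\le\frac1\ell\sum_uw(u)\,\partial\xi(u).
\]
So \eqref{eq:moments} gives
\begin{equation}\label{eq:M}
M_{t+1}\le M_t+2\theta I_t .
\end{equation}
Let $\alpha\in(0,1]$ be a constant chosen below, and put $b:=\alpha\ell$. If $b<1$, then $\theta\le1/(\alpha t_0)$. Since $I_t\le eM_t$, (i) then follows from \eqref{eq:M}. So assume $b\ge1$. We bound the boundary term $I_t$ through the variance it creates.

Fix $v\in V$ and let $U:=B(v,2b)$. Let $\Gamma$ be the inverse of the restriction of $(1+b^{-2})I-P$ to $U$, extended by zero. It is positive semidefinite, its entries are nonnegative, and its row sums are at most $b^2$. On $U$ we have $(I-P)\Gamma\xi=\xi-b^{-2}\Gamma\xi\le\xi$. Off $U$ we have $(I-P)\Gamma\xi\le0$. Hence
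\[
0\le\xi^\top\Gamma\xi\le b^2|\xi\cap U|,\qquad\xi^\top(P-I)\Gamma\xi\ge-|\xi\cap U| .
\]
For $u\in B(v,b)$, the function $\psi:=(1-\dist(u,\cdot)/b)_+$ is supported in $U$. It satisfies $\psi^\top((1+b^{-2})I-P)\psi\le2|B(u,b)|/b^2\le2\kappa/b$. Since $\psi(u)=1$, Cauchy--Schwarz gives $\Gamma(u,u)\ge b/(2\kappa)$.

Given the kind of round, the mean of $\xi'^\top\Gamma\xi'$ is $(\E\xi')^\top\Gamma\,\E\xi'+\sum_u\Gamma(u,u)\operatorname{Var}\xi'(u)$. The first term is at least $\xi^\top\Gamma\xi+2(\E\xi'-\xi)^\top\Gamma\xi$. Using \eqref{eq:moments} and averaging over the kind of round, we get
\[
\E[\xi'^\top\Gamma\xi']-\xi^\top\Gamma\xi\ \ge\ -2\sigma|\xi\cap U|+\frac{\sigma b}C\sum_{u\in B(v,b)}\partial\xi(u).
\]
Sum this over the first $t$ rounds, multiply by $w(v)$, and sum over $v$. The weight $w$ changes by a factor of at most $e^2$ over distance $2b$. By \eqref{eq:volume}, all balls of radius $b$ or $2b$ have comparable sizes. Thus, for some $C_1\ge1$ that does not depend on $\alpha$,
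\[
\sum_{i<t}I_i\le C_1\Big(\frac b\sigma M_t+\frac1b\sum_{i<t}M_i\Big).
\]
With \eqref{eq:M}, this gives $M_t\le1+2C_1\alpha M_t+\frac{2C_1}{\alpha t_0}\sum_{i<t}M_i$. Take $\alpha:=1/(4C_1)$. Induction on $t$ yields $M_t\le2e^{Ct/t_0}$.

For (ii), put $t_1:=\lceil t_0\rceil$. For $t\le t_1$ we have $\E|\xi_t|\le M_t\le C$. The states $\emptyset$ and $V$ are absorbing. In every other state, the expected growth per round is at least $\theta/(2d)$. Therefore
\[
\frac{\theta t_1}{2d}\Pr(\xi_{t_1}\notin\{\emptyset,V\})\le C,\qquad n\Pr(\xi_{t_1}=V)\le C .
\]
So $\Pr(\xi_t\ne\emptyset)\le C/\ell+C/n$ for $t\ge t_1$. By (i), the expected number of points outside a ball of radius $C\theta t$ is at most 2. That ball has at most $C\min\{\theta t,n\}$ vertices, and (ii) follows.
\end{proof}

Now suppose also that $\nu>0$. Let $L$ be the least positive integer such that
\[
\nu L(1+J)\ge1,\qquad\text{where }J:=\min\{\theta L,n\}/\ell .
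\]
By minimality, $\nu L(1+J)\le4$. Let $K\ge1$. By Lemma~\ref{lem:speed}(ii), $\E|\xi^a_t|\le CK(1+J)$ for $t\le KL$. Averaging over $a$ gives the same bound for the expected number of ancestors of $o$ in each generation. Counting $o$ as its own ancestor, we obtain within any phase
\begin{equation}\label{eq:fault}
\Pr(o\text{ has a faulty ancestor in the last }KL\text{ rounds})\le\frac\nu m\cdot KL\cdot CK(1+J)\le\frac{CK^2}m .
\end{equation}

\subsection{Erasing Action 1}

\begin{lemma}\label{lem:erase}
For each $\eps\in(0,1)$ there are integers $K_1$ and $m_1$, depending only on $\kappa,\delta,\eps$, with the following property. Suppose that $J\ge16/\eps$ and $m\ge m_1$. Then for every initial distribution, some down phase of deterministic length at most $2K_1L$ ends in a set $S$ with
\[
\Pr\big(B(o,\theta K_1L/\sqrt\eps)\cap S\ne\emptyset\big)\le C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
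Since $J\ge1$, we have $\theta L\ge\ell$, $L\ge t_0$ and $1/2\le\nu LJ\le4$. Start the phase at time 0. Let $\xi_t$ be the growth process started from $\emptyset$, with all seeds added as they appear.

\emph{Step 1: most balls meet $\xi_t$.} Condition on $o$ and let $U:=B(o,\theta L)$. By \eqref{eq:volume}, $J\ell\le|U|\le\kappa J\ell$. Hence
\[
\ell/(2L)\le\nu|U|\le4\kappa\ell/L\le4\kappa .
\]
Fix an integer $K$ and a time $t\ge KL$. Consider only the seeds that appear in $U$ during the $KL$ rounds before time $t$, together with their descendants. Let $N_i$ be the size of this process after $i$ of these rounds. Put $f(x):=8\ell/(8\ell+x)$ and $F_i:=\E f(N_i)$.

Suppose the current set $\xi$ has size $x$. Let $N'$ be its size after the next step, before new seeds are added. Given the kind of round, $N'$ has mean $\bar x=x+\hat\theta|\partial\xi|\in[x,2x]$. Expanding $f$ around $\bar x$ and using \eqref{eq:moments},
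\[
\E f(N')\le f(\bar x)+\frac{\operatorname{Var}N'}{(8\ell+\bar x)^2}\le f(x)+\frac{(2\sigma-4\ell\hat\theta)\,|\partial\xi|}{(8\ell+x)^2}.
\]
Since $4\ell\,\E\hat\theta\ge2\sigma$, this step does not increase the mean of $f$.

Next add the seeds of a neutral round. If $N'\le|U|/2$, a new vertex is added with probability at least $\nu|U|/C\ge\ell/(CL)$. This lowers $f$ by at least $f(N')^2/(16\ell)$. If $N'>|U|/2$, then $f(N')\le16/J\le\eps$. In a neutral round $\bar x=x$, so convexity gives $\E[f(N')\mid\text{neutral}]\ge F_i$. By Jensen's inequality,
\[
F_{i+1}\le F_i-\frac{(F_i-\eps)_+^2}{CL}.
\]
For $K:=\lceil C/\eps^2\rceil$ we get $F_{KL}\le2\eps$, and so $\Pr(N_{KL}\le\ell)\le3\eps$.

The expected number of these seeds is at most $4\kappa K\ell$. Use Lemma~\ref{lem:speed}(i) and $L\ge t_0$. For a large enough $K'=K'(\kappa,\delta,\eps)$, the expected number of their descendants outside $B(o,K'\theta L)$ at time $t$ is at most $\eps\ell$. By Markov's inequality, this ball meets $\xi_t$ with probability at least $1-4\eps$.

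\emph{Step 2: action 1 becomes rare.} By Step 1 and \eqref{eq:window}, for $t\ge KL$,
\[
\Pr(o\notin\xi_t)\le4\eps+CK'\theta L\,\E\av{\partial\xi_t}.
\]
The density $\av{\xi_t}$ is at most 1, and its mean grows by at least $\frac\theta2\E\av{\partial\xi_t}$ per round. So $\sum_t\E\av{\partial\xi_t}\le2/\theta$. For a large enough $K_1$, there is therefore a time $t_1\le L_1:=K_1L$ with $\Pr(o\notin\xi_{t_1})\le5\eps$.

By (C2) and (C3), a vertex of $\xi_{t_1}$ with no faulty ancestor lies outside $S_{t_1}$. So \eqref{eq:fault} gives $\E p^{t_1}_1\le6\eps$ for large $m$.

\emph{Step 3: action 1 leaves most large balls.} By (C2) and \eqref{eq:moments}, applied to $V\setminus S_t$,
\[
\E p^{t+1}_1\le\E p^t_1-\tfrac\theta2\,\E\av{\partial S_t}+\nu/m .
\]
For large $m$ we have $\nu L_1/m\le4K_1/m\le\eps$. So some $t_2\in[t_1,t_1+L_1)$ satisfies both $\E p^{t_2}_1\le7\eps$ and $\E\av{\partial S_{t_2}}\le14\eps/(\theta L_1)$. End the phase at time $t_2$, and apply \eqref{eq:window} with $r=\theta L_1/\sqrt\eps$.
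\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:finish}

Relabel the actions so that $p^0_1\le1/m$. We measure regret against action 1.

First suppose $\nu=0$. If $\theta\le0$, the adversary plays up rounds forever, and \eqref{eq:means} gives $\E p^t_1\le1/m$ for all $t$. If $\theta>0$, it begins with down rounds. There are no faults, so (C2) gives $\E p^{t+1}_1\le\E p^t_1-\theta\,\E\av{\partial S_t}$. Thus $\Pr(S_t\notin\{\emptyset,V\})\to0$ and $\Pr(S_t=V)\le1/m$. After a fixed number of rounds, $S_t=\emptyset$ with probability at least $1-2/m$. The adversary then plays up rounds forever, and by (C1) the empty set stays empty. In both cases $\liminf_T R(T)/T\ge1-2/m$.

Now suppose $\nu>0$. Fix a small $\eps=\eps(\kappa,\delta)$, and then take $m$ large. From any distribution of the configuration, we construct a \emph{cycle} that consists of a preparation followed by an up phase. Both parts have deterministic lengths, and the cycle has two properties:
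\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the preparation is at most $2\eps^{1/4}$ times as long as the up phase;
\item $\E p^t_1\le C\sqrt\eps$ throughout the up phase.
\end{itemize}

\emph{Case 1: either $\theta\le0$, or $\theta>0$ and $J<16/\eps$.} Prepare with $L_0:=\lceil\nu^{-1}\log m\rceil$ neutral rounds. By \eqref{eq:means}, this leaves $\E p_1\le2/m$. Then run an up phase of length $\lceil L_0/\eps\rceil$. Let $C'$ denote constants that may also depend on $\eps$.

If $\theta\le0$, then \eqref{eq:means} gives $\E p^t_1\le C'(\log m)/m$ during this phase. If $\theta>0$, then $1/\nu\le(1+J)L$, so the phase lasts at most $C'L\log m$ rounds. By (C1), $o\in S_t$ requires a faulty ancestor, or an ancestor that played action 1 when the phase began. By \eqref{eq:fault} and Lemma~\ref{lem:speed}(ii), this has probability at most $C'(\log m)^2/m$. Both bounds are below $\sqrt\eps$ for large $m$.

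\emph{Case 2: $\theta>0$ and $J\ge16/\eps$.} Prepare with the down phase of Lemma~\ref{lem:erase}, and put $L_1:=K_1L\ge t_0$. Then run an up phase of length $L_2:=\lceil\eps^{-1/4}L_1\rceil$. Let $r:=\theta L_1/\sqrt\eps$. By (C1), $o\in S_t$ during this phase requires one of three events.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item The ball $B(o,r)$ contained action 1 when the phase began. This has probability at most $C\sqrt\eps$.
\item Some ancestor of $o$ lay outside $B(o,r)$ when the phase began. By Lemma~\ref{lem:speed}(i), averaged over $a$, this has probability at most $2\exp\big((CL_2-\eps^{-1/2}L_1)/t_0\big)$. For small $\eps$ this is at most $\sqrt\eps$.
\item Some ancestor of $o$ was faulty during the phase. By \eqref{eq:fault}, this has probability at most $\sqrt\eps$ for large $m$.
\end{itemize}

The adversary repeats such cycles forever. Their lengths are bounded, and they depend only on the law of the process, so the adversary is oblivious. Each round of an up phase has expected regret $(1-\delta)(1-\E p^t_1)$, and each preparation round has regret at least $-1$. Hence
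\[
\liminf_{T\to\infty}R(T)/T\ge1-\delta-C\eps^{1/4}\ge1-2\delta .
\]
Every requirement on $m$ depended only on $\kappa$ and $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:law}(b)}

Let $G$ be vertex-transitive with $\diam(G)\ge\alpha n$, and let $r\ge1$ be an integer. Along a longest geodesic we can place at least $(\diam(G)+1)/(2r+1)$ disjoint balls of radius $r$. They all have the same size, so $|B(u,r)|\le(2r+1)/\alpha\le3r/\alpha$. Theorem~\ref{thm:lower} with $\kappa=3/\alpha$ now gives (b). If $\diam(G_i)\ne o(n_i)$, then (b) applies to a subsequence. Together with (a), this proves the final equivalence in Theorem~\ref{thm:law}. \qed

\end{document}
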